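# The approximability of two-layer network design with spare channels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-layer network design with an undirected physical graph on $n$ nodes, fractional flow, all paths admissible as light-paths, and a cost per module that is a constant plus the length of its path. We give a randomized polynomial algorithm that uses at most $(1+\varepsilon)B_e+\varepsilon^{-O(1)}\log n$ channels on a link with $B_e$ channels. Its cost is within a factor $(\log n/\varepsilon)^{O(\log\log n)}$ of the bound given by the cutset inequalities. For $2^{-\sqrt{\log n}}\le\varepsilon\le1/\log n$ this is optimal up to the constant in the exponent: a factor $(1/\varepsilon)^{\Omega(\log\log n)}$ is $\mathcal{NP}$-hard to achieve, and a gap of this size remains after adding all facets of all two-layer cutset polytopes. In particular, for $\varepsilon=1/\log n$ the approximation threshold is $2^{\Theta((\log\log n)^2)}$.

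**Keywords:** *two-layer network design, traffic grooming, cutset inequalities, approximation*

## 1 Introduction

Let $G=(V,E)$ be a simple undirected graph with $n\ge4$ nodes, in which link $e$ provides $B_e\ge1$ channels, $B_e\in\mathbb Z$. Let $\mathcal P$ be the set of simple paths of $G$, and let $d_{vw}\ge0$ be a rational demand for each unordered pair of nodes. A *module* on a *light-path* $p\in\mathcal P$ creates one unit of virtual capacity between the ends of $p$ and occupies one channel on each link of $p$. It costs $\kappa+\sum_{e\in p}\omega_e$, where $\kappa\ge0$ and $\omega\ge0$. We speak of *unit costs* if $\kappa=1$ and $\omega=0$.

A vector $x\in\mathbb R_+^{\mathcal P}$ is a *fractional design* if the demands can be routed fractionally in the virtual capacities that it creates. It is a *design* if it is also integral. We write $|x|=\sum_px_p$ and $x[e]=\sum_{p\ni e}x_p$, and call $x$ *feasible* if
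$$x[e]\le B_e\qquad\forall e\in E.\tag{1}$$
The task is to find a cheapest feasible design. This is the model of Raack and Koster [16], who follow [19], with all paths admissible and with the costs above. The constant $\kappa$ pays for the equipment at the two ends of a module. Logarithms are to base 2.

**Two-layer cuts.** For $X\subseteq V$ let $d(X)$ be the demand across the cut $\delta(X)$. Every design satisfies the *cutset inequality*
$$\sum_{p\,:\,p\text{ has exactly one end in }X}x_p\ \ge\ \lceil d(X)\rceil.\tag{2}$$
Let $\mathrm{LP}$ be the least cost of a fractional design satisfying (1) and (2).

Raack and Koster [16] strengthen (2) by studying the *two-layer cutset polytope* of $X$. This is the convex hull of the nonnegative integer vectors that satisfy (2) for $X$ and (1) for the links of $\delta(X)$. They prove that optimizing over it is hard, describe it for cuts with three links of equal capacity, and derive two classes of facets. They leave the value of these inequalities to be assessed. We determine what such inequalities, and polynomial algorithms in general, can guarantee for the whole network in the worst case.

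**Results.** With exact channel limits the problem is hard to approximate within $n^{1/2-o(1)}$ (Proposition 2.4). A few spare channels change this.

**Theorem 1.1.** *There are a constant $C$ and a randomized algorithm with the following property. Given $0<\varepsilon\le1/2$ and an instance that has a feasible design, it computes a design $x$ of cost at most $(\log n/\varepsilon)^{C\log\log n}\cdot\mathrm{LP}$ with*
$$x[e]\le(1+\varepsilon)B_e+\varepsilon^{-C}\log n\qquad\forall e\in E.$$
*Its expected running time is polynomial in the input size and $1/\varepsilon$.*

For the lower bounds, let $\varepsilon=\varepsilon(n)$ be rational and computable in polynomial time, and let
$$2^{-\sqrt{\log n}}\le\varepsilon\le1/\log n,\qquad\beta:=2^{\lceil(\log n)^{0.6}\rceil},\qquad\rho:=(1/\varepsilon)^{(\log\log n)/25}.\tag{3}$$
Call a design *tolerable* if $x[e]\le(1+\varepsilon)B_e+\beta$ for all $e$. For large $n$ the designs of Theorem 1.1 are tolerable.

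**Theorem 1.2.** *Assume* (3)*. Given a number $K$ and a unit cost instance that has a feasible design, it is $\mathcal{NP}$-hard to distinguish between the following cases: some feasible design costs at most $K$, or every tolerable design costs more than $\rho K$.*

**Theorem 1.3.** *Assume* (3)*. For every large $n$ there are a unit cost instance that has a feasible design, and a feasible fractional design $\bar x$, such that $\bar x$ satisfies every inequality valid for a two-layer cutset polytope and every tolerable design costs more than $\rho|\bar x|$.*

In the range (3) we have $\log n/\varepsilon\le\varepsilon^{-2}$. So the worst-case gap of the cut relaxations is $(1/\varepsilon)^{\Theta(\log\log n)}$, with or without the two-layer facets. Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, this is also the best ratio of a polynomial algorithm that returns tolerable designs.

**Earlier work.** Approximation algorithms for traffic grooming are known for rings and related topologies [10], and for general graphs without channel limits [2]. For single-layer capacitated design, Antoniadis et al. [3] obtain polylogarithmic guarantees with a polylogarithmic violation factor. We know of no earlier subpolynomial guarantee for two layers with violation factor close to one.

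Two kinds of flow compression are related to our rounding. Chuzhoy [6] constructs flow sparsifiers of constant quality and size $k^{O(\log\log k)}$, where $k$ is the capacity at the terminals; see [5] for lower bounds. Haeupler et al. [13] construct emulators whose flows take few steps. Both serve all traffic matrices at once and lose more than a factor $1+\varepsilon$. We serve a single matrix, but need few links, integer capacities and almost no congestion simultaneously.

Our proofs use ideas from several sources.

- Improving a partition until it has routing properties comes from [6, 7], and Lemma 4.3 is the standard decomposition of [17].
- The doubly exponential scales resemble those of the Thorup–Zwick emulators [20].
- The sampling in Lemma 4.6 follows [3].
- The graphs $\Gamma_j$ of Section 2 are a variant of the recursive spanner and hopset lower bounds of Abboud, Bodwin and Pettie [1].

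**Basic observations.** Let $k:=\sum_v\lceil d(\{v\})\rceil$.

**Lemma 1.4.** *A feasible design exists if and only if the demands can be routed in $G$ with capacities $B$. If a fractional design $x$ satisfies* (2)*, then $|x|\ge k/2$, the demands can be routed in $G$ with capacities $x[e]$, and these capacities sum to at least one on every cut separating a demand pair.*

*Proof.* Expanding virtual flow along the light-paths gives a routing in $G$ with loads at most $x[e]$. Conversely, one may install $B_e$ single-hop modules on each link. The other claims follow from (2), summed over the single nodes in the case of $|x|$. □

We use three standard facts.

- **(F1)** A sum of independent $[0,1]$-valued variables with total mean $\mu$ exceeds $(1+\varepsilon)\mu+t$ with probability at most $(1+\varepsilon)^{-t}$.
- **(F2)** (Karger [14].) Let the edges of a multigraph on at most $n$ nodes have independent weights in $[0,1]$, and let $0<\zeta\le1/2$. Suppose every cut has expected weight at least $C_1\zeta^{-2}\log n$, where $C_1$ is a suitable constant. Then, with probability at least $1-n^{-2}$, every cut has at least $1-\zeta$ times its expected weight.
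- **(F3)** ([4, 15].) Given $q$ demands in a capacitated undirected graph, one can in polynomial time either route them or find a cut with positive demand whose capacity is $O(\log 2q)$ times that demand.

## 2 Complexity

Throughout Sections 2 and 3 we assume (3) and take $n$ large.

There is a constant $\psi_0>0$ such that it is $\mathcal{NP}$-hard to decide whether a 5-regular graph is 3-colourable or *far* [9]. Here far means that every 3-colouring leaves at least a fraction $\psi_0$ of the edges monochromatic. We may take $\psi_0\le1/5$, so that $K_6$ is far. Put $\psi:=\psi_0/84$.

**A set system.** Let $J$ be a 5-regular graph with $\nu$ nodes. The ground set $U$ contains every node $v$ of $J$, two elements $e',e''$ for every edge $e$, and a triple $(v,e,\alpha)$ for all $v\in e$ and all three colours $\alpha$. Thus $|U|=21\nu$. The family $\mathcal S$ consists of the following $18\nu$ weighted sets of size six.

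- For a node $v$ and a colour $\alpha$, the set $\{v\}\cup\{(v,e,\alpha):e\ni v\}$ has weight $1/3$.
- For an edge $e=vw$ and colours $\alpha\ne\alpha'$, the set consisting of $e',e''$, the two triples $(v,e,\cdot)$ with colour other than $\alpha$, and the two triples $(w,e,\cdot)$ with colour other than $\alpha'$ has weight $1/6$.

Write $\lambda_\sigma$ for the weight of $\sigma$. The sets containing any given element have total weight one. For $y\in\mathbb Z_+^{\mathcal S}$ let $|y|=\sum_\sigma y_\sigma$, and let $\operatorname{cov}(y)$ be the number of elements in sets with $y_\sigma>0$.

**Lemma 2.1.** *If $J$ is 3-colourable, there is a random partition of $U$ into sets of $\mathcal S$ that contains each $\sigma$ with probability $\lambda_\sigma$. If $J$ is far, then $\operatorname{cov}(y)\le3|y|+(\tfrac12-\psi)|U|$ for all $y$.*

*Proof.* A proper colouring selects one set for each node and each edge, and these sets partition $U$. Permuting the colours at random gives the first claim.

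For the second, let $m_u=\sum_{\sigma\ni u}y_\sigma$. If $m_v=1$, colour $v$ according to the set covering it. Colour the other nodes arbitrarily. An edge $e=vw$ is properly coloured if $v$, $w$, $e'$ and the six triples of $e$ all have $m_u=1$. Each element concerns at most five edges, and at least $5\psi_0\nu/2$ edges are monochromatic. Hence
$$6|y|+|U|-2\operatorname{cov}(y)=\sum_u|m_u-1|\ge\psi_0\nu/2=2\psi|U|.\qquad\square$$

**The graphs $\Gamma_j$.** Put
$$r:=\Big\lfloor\frac{\log\log n}{10}\Big\rfloor,\qquad\ell:=\Big\lfloor\frac{\psi}{30\varepsilon(r+2)}\Big\rfloor,\qquad q_0:=\lceil1000(3\ell)^r\beta/\varepsilon\rceil.$$
The graph $\Gamma_j$ has $q_j$ inputs, $q_j$ outputs, and a set $\Pi_j$ of input–output pairs, each joined by a *canonical path*. The graph $\Gamma_0$ is a star whose leaves are the inputs and outputs, and $\Pi_0$ contains all pairs. Its links have *level* 0.

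For $j\ge1$, index both the inputs and the outputs of $\Gamma_{j-1}$ by the vectors $(t,t^2)$, $0\le t<q_{j-1}$. Let $M=\ell q_{j-1}^2$. Take layers $0,\dots,2\ell$, each with one position for every $(g,h)\in\mathbb Z_M^2\times\mathbb Z_M^2$. The positions in layers $0$ and $2\ell$ are single nodes, the inputs and outputs of $\Gamma_j$. Every other position holds a copy of $\Gamma_{j-1}$. The links of level $j$ are as follows.

- For even $i<2\ell$ and each index $a$, join position $(g,h)$ of layer $i$ to position $(g+a,h)$ of layer $i+1$. In a copy of $\Gamma_{j-1}$ this link attaches to input $a$.
- For odd $i$ and each index $b$, join position $(g,h)$ of layer $i$ to position $(g,h+b)$ of layer $i+1$. In a copy this link attaches to output $b$.

For every input $(g,h)$ and every $(a,b)\in\Pi_{j-1}$, the set $\Pi_j$ contains the pair $\big((g,h),(g+\ell a,h+\ell b)\big)$. Its canonical path takes the links with indices $a,b,a,b,\dots$ and crosses each copy along the canonical path of $(a,b)$.

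Thus $q_j=M^4\le q_{j-1}^{12}$ and $|\Pi_j|=q_j|\Pi_{j-1}|$. The number $m_j$ of links satisfies $m_j\ge2q_j$, and therefore $m_j\le3\ell q_jm_{j-1}$. With $\Pi:=\Pi_r$ we obtain
$$|\Pi|/m_r\ge q_0/(2(3\ell)^r).\tag{4}$$
Moreover $\log q_r\le12^r\log q_0=O((\log n)^{0.96})$, so $\Gamma_r$ has size $n^{o(1)}$.

A *turn* is a two-link path from an input to an output of one of the stars. Every canonical path of $\Gamma_r$ contains $S:=(2\ell-1)^r$ turns. It has $N_0=2S$ links of level 0 and $N_j=2\ell(2\ell-1)^{r-j}$ links of level $j\ge1$.

No turn lies on two canonical paths. Indeed, by induction a turn determines $(a,b)$, and the position of its copy then determines the input.

**The instance.** Let $\nu\le\sqrt n$. Take a copy $\Gamma^\sigma$ of $\Gamma_r$ for each $\sigma\in\mathcal S$. For each $u\in U$ and each input or output $t$ of $\Gamma_r$, add a node $(u,t)$ and join it to $t$ in every $\Gamma^\sigma$ with $u\in\sigma$. These *access links* have level $r+1$, and we set $N_{r+1}=2$. Add isolated nodes to reach $n$ nodes.

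For $u\in U$ and $(i,o)\in\Pi$ there is a *main demand* of $1/6$ between $(u,i)$ and $(u,o)$. The main demands sum to $D=|U||\Pi|/6$. In addition there is a demand of $\beta$ between the ends of every link. The number of links is $m\le7|U|m_r$, so (4) gives
$$9\beta m\le\varepsilon D.\tag{5}$$

The *routes* of a main demand are its canonical paths in the copies $\Gamma^\sigma$ with $u\in\sigma$, extended by two access links. Send $\lambda_\sigma/6$ along the route through $\Gamma^\sigma$, and let $f_e$ be the resulting load. Set
$$B_e:=\lceil(1+2\varepsilon)f_e\rceil+3\beta.$$
By Lemma 1.4 a feasible design exists. The loads $f_e$ on level $j$ sum to $DN_j$. By (5), every tolerable design therefore satisfies
$$\sum_{e\text{ of level }j}x[e]\le(1+4\varepsilon)DN_j+9\beta m\le(1+5\varepsilon)DN_j.\tag{6}$$

A walk from $(u,i)$ to $(u,o)$ *makes* a turn if it traverses a copy of that turn in some $\Gamma^\sigma$ with $u\in\sigma$.

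**Lemma 2.2.** *Let $(i,o)\in\Pi$, and let a walk from $(u,i)$ to $(u,o)$ have $N_j+\Delta_j$ links of level $j$, counted with multiplicity. Then all $\Delta_j$ are nonnegative, and the walk makes all but at most $S\Delta_{r+1}+\sum_{j=0}^r(2\ell-1)^j\Delta_j$ turns of the canonical path of $(i,o)$.*

*Proof.* The walk crosses some $\Gamma^\sigma$ from an input to an output. Any such crossing of $\Gamma_j$ uses at least $2\ell$ links of level $j$, and in each inner layer it crosses a copy of $\Gamma_{j-1}$ between an input and an output. This proves $\Delta_j\ge0$.

If $\Delta_{r+1}\ge1$, the second claim is trivial. Otherwise the walk joins $i$ to $o$ inside one $\Gamma^\sigma$ with $u\in\sigma$. We prove the corresponding bound for canonical pairs of $\Gamma_j$ by induction on $j$. It is trivial if the walk has an extra link of level $j$, and it is clear for $j=0$.

In the remaining case the walk advances through the layers without returning. Its input indices $(t_h,t_h^2)$, $h=1,\dots,\ell$, sum to $\ell(t,t^2)$ modulo $M$, where $(t,t^2)$ is the canonical index. All these sums lie in $[0,M)$, so equality holds over the integers. Hence $\sum_h(t_h-t)^2=0$. The same argument applies to the output indices. The walk therefore crosses the canonical copies between the canonical nodes, and we add up the induction hypothesis over these copies. □

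**Lemma 2.3.** *If $J$ is far, every tolerable design has at least $\psi DS/2$ modules.*

*Proof.* Decompose the virtual flow of the main demands into weighted sequences of modules, with at most one unit on each module. Each sequence defines a physical walk. By (6), the weighted sum of $\Delta_j$ over these walks is at most $5\varepsilon DN_j$. By Lemma 2.2, the weighted number of canonical turns made is at least
$$\big(1-10\varepsilon\ell(r+2)\big)DS\ge(1-\psi/3)DS.$$

A turn is made either inside a module or by changing modules at the centre of its star. Let $\tau$ be one of the $|\Pi|S$ turns on canonical paths, and let $y^\tau_\sigma$ count the modules containing its copy in $\Gamma^\sigma$. Only one pair of $\Pi$ has $\tau$ on its canonical path. The demands of that pair send at most $\operatorname{cov}(y^\tau)/6$ through $\tau$ inside modules.

Every turn in a module occupies two channels of level 0, so (6) gives $\sum_\tau|y^\tau|\le(1+5\varepsilon)DS$. By Lemma 2.1, the weighted number of canonical turns made inside modules is at most
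$$\tfrac12(1+5\varepsilon)DS+(\tfrac12-\psi)DS\le(1-5\psi/6)DS.$$
So the weighted number of module changes is at least $\psi DS/2$. Since each module carries at most one unit, this is a lower bound on $|x|$. □

For large $n$ we have $\ell\ge\varepsilon^{-1/2}$, and hence
$$\psi DS/2>4D\rho.\tag{7}$$

*Proof of Theorem 1.2.* Take $n=\nu^2$ and $K=4D$. The construction takes polynomial time. If $J$ is far, Lemma 2.3 and (7) apply.

Suppose that $J$ is 3-colourable. For each pair in $\Pi$, independently draw a partition as in Lemma 2.1. For each selected $\sigma$ install one module on the canonical path in $\Gamma^\sigma$, and let it carry the six corresponding main demands. Serve the access links and the demands of value $\beta$ by single-hop modules.

On every link the main demands cause a load with mean $f_e$, to which each pair contributes at most one. By (F1), there is an outcome in which all these loads are at most $(1+2\varepsilon)f_e+\beta$. The resulting design is feasible. It has at most $D+(2D+m)+\beta m\le4D$ modules. □

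For exact channel limits, a grid of hard instances, as in [12], gives a polynomial bound.

**Proposition 2.4.** *For every fixed $\zeta>0$ it is $\mathcal{NP}$-hard to approximate the cheapest feasible design within $n^{1/2-\zeta}$, even for unit costs and $B_e=1$.*

*Proof.* It is $\mathcal{NP}$-complete to decide whether an undirected graph $G_0$ contains $d_1$ paths from $s_1$ to $t_1$ and $d_2$ paths from $s_2$ to $t_2$, all pairwise link-disjoint [8]. We may assume that a fractional solution exists.

Arrange copies of $G_0$ in a $q\times q$ grid. In each row, join $t_1$ of each copy to $s_1$ of the next by $d_1$ disjoint paths of length two. Attach a new terminal at each end of the row in the same way, with demand $d_1$ between the two. Treat the columns likewise, using $s_2,t_2,d_2$. If the disjoint paths exist, $q(d_1+d_2)$ modules suffice.

In a feasible design the row demands saturate every cut formed by the row links at one horizontal position. The same holds for the column demands. So each demand stays in its row or column and never moves backwards along a connecting link. If no module ends in some copy, the modules entering that copy form the required disjoint paths. Hence, if these paths do not exist, there are at least $q^2/2$ modules. Taking $q$ to be a large power of the size of $G_0$ proves the claim. □

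## 3 Polyhedral studies

We now show that the relaxation remains weak even if all cutset inequalities and all channel limits are convexified together.

*Proof of Theorem 1.3.* Take the instance of Section 2 with $J=K_6$. By Lemma 2.3 and (7), it suffices to find $\bar x$ with $|\bar x|\le4D$.

Define a random integer vector $y$ as follows. It has $2\beta$ single-hop modules on every link. Independently for each main demand and each of its routes, it has one module on the route through $\Gamma^\sigma$ with probability $(1+\varepsilon/2)\lambda_\sigma/6$.

By (F1), $y$ satisfies (1) with probability at least $1-1/n$. The expected virtual capacity of a cut $\delta(X)$ is at least $(1+\varepsilon/2)d(X)$. Within each physical component, every cut has expected virtual capacity at least $2\beta$. Apply (F2) to each component with $\zeta=\varepsilon/4$. With probability at least $1-1/n$, every cut has virtual capacity at least $d(X)$. As $y$ is integral, it then satisfies (2).

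Let $\bar x$ be the expectation of $y$ conditional on (1) and (2). It is a convex combination of integer vectors that lie, after restriction to the crossing paths, in every two-layer cutset polytope. On a route through $\Gamma^\sigma$ its value is at least
$$(1+\varepsilon/2)\lambda_\sigma/6-2/n\ge\lambda_\sigma/6.$$
So $\bar x$ carries every demand directly and is a feasible fractional design. Finally, $|\bar x|\le((1+\varepsilon/2)D+2\beta m)/(1-2/n)\le4D$ by (5). □

## 4 Rounding

In this section $0<\varepsilon\le1/2$ is arbitrary. A *flow* is a finite family of walks with positive rational weights. It has a demand for each pair of nodes and a *load* $f_e$ on each link. Its *end weight* $w(v)$ is the total weight of the walk ends at $v$, and its *size* is $\sum_v\lceil w(v)\rceil$. Shortening walks to simple paths and discarding closed walks increases neither load nor size.

A *grooming* of a flow is a multigraph on $V$ that can route the demands of the flow with capacity one per virtual link, together with an *embedding*. The embedding assigns to each virtual link a physical flow of value one between its ends. The load of the grooming is the total load of these flows.

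If the walks of a flow are cut into pieces and the pieces are divided into families, then groomings of the families combine to a grooming of the whole flow. The following statement is the core of Theorem 1.1.

**Theorem 4.1.** *Consider a graph with positive integer capacities $c$ and a flow of size at most $s$, $s\ge4$, with load $f\le c$. The flow has a grooming with at most $s(\log s/\varepsilon)^{O(\log\log s)}$ links and load at most*
$$f_e+\varepsilon c_e+\varepsilon^{-O(1)}+O(\log s).$$
*It can be computed in time polynomial in the encoding length, $s$, $\max_ec_e$ and $1/\varepsilon$.*

The proof cuts each path into two outer parts and a middle. The outer parts form flows of much smaller size in disjoint cells and are treated recursively. The ends of the middles are spread so thinly that a small fraction of the capacity suffices to sort them within a few hubs. Because the hubs are few, little is lost by rounding down the traffic between each pair of them.

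**Trees and routers.** For a weight function $\mu\ge0$ on the nodes write $\mu(X)=\sum_{v\in X}\mu(v)$. Let $\partial X:=c(\delta(X))$.

**Lemma 4.2.** *Let $\mu$ have $t\ge1$ support nodes in a connected graph, and let $\xi>0$. There is a virtual tree with at most $2t$ links that contains the support and is embedded in link-disjoint paths. With load less than $\xi$ on each tree link, $\mu$ can be moved to a weight function that is a multiple of $\xi$ at all nodes but one. If the total weight is a multiple of $\xi$, there is no exceptional node.*

*Proof.* Take a minimal tree containing the support and suppress its other nodes of degree two. Choose a root. Along each link, send towards the root the weight below that link modulo $\xi$. □

We say that $\mu$ *mixes in $A\subseteq V$ with load $g$* if the demands $\mu(u)\mu(v)/\mu(A)$, for all ordered pairs in $A$, can be routed in $G[A]$ with loads $g_e$. This holds trivially if $\mu(A)=0$. If $\mu$ mixes, any demand in $A$ with end weights at most $\lambda\mu$ can be routed with load $\lambda g$: spread both ends of each demand in proportion to $\mu$.

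**Lemma 4.3.** *Let $\mu$ have at most $K\ge2$ support nodes, let $\gamma>0$, and let $\Lambda\ge C_2\log^2K/\gamma$ for a suitable constant $C_2$. One can partition $V$ into clusters in which $\mu$ mixes with load $\gamma c$, with total capacity at most $\Lambda\mu(V)$ between the clusters. If there is more than one cluster, one also obtains a set $X$ with $\mu(X),\mu(V\setminus X)>0$ and $\partial X\le\Lambda\min\{\mu(X),\mu(V\setminus X)\}$.*

*Proof.* Start with the cluster $V$ and apply (F3) repeatedly. If a cluster is not routed, we obtain a cut of it with positive weight on both sides and capacity $O(\log K/\gamma)$ times the smaller weight. Split the cluster, and charge the cut to the weight on the side with fewer support nodes. Each node is charged at most $\log K$ times. The first cut gives $X$. □

**Lemma 4.4.** *Let $\mu$ mix in $A$ with load $g$, and let it have $t\ge1$ support nodes and total weight $W$ in $A$. There are a list of at least $\lfloor W\rfloor$ nodes, called ports, with repetitions allowed, and a virtual multigraph on $A$, called a router, with the following properties.*

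1. *The router has $2t+O(W\log(W+2))$ links and an embedding in $G[A]$ with load $O(1)+O(\log(W+2))g$.*
2. *Any demand in $A$ with end weights at most $\mu$ plus one unit per port can be routed in the router. It can also be routed in $G[A]$ within the load bound of item 1.*

*Proof.* The support lies in one component of $G[A]$. If $W<1$, take no ports and the tree of Lemma 4.2.

Otherwise let $h=\lceil\log W\rceil$. The $h$-dimensional butterfly has $2^h$ rows, levels $0,\dots,h$, and maximum degree at most four. Apply Lemma 4.2 with $\xi=W/((h+1)2^h)$, so that $1/(2h+2)<\xi\le1/(h+1)$. This moves $\mu$ to $\xi\chi$, where $\chi$ is integral and has total $(h+1)2^h$. Place $\chi(v)$ butterfly nodes at each node $v$. The ports are the nodes of level 0. The router consists of the tree and two copies of each butterfly link, with loops discarded.

To route a demand in the router, first move $\mu$ to $\xi\chi$ in the tree. Then move it along the rows to level 0, which causes load at most one. Each port now holds at most two units. Spread these uniformly over the last level along the unique level-increasing paths. This again causes load at most one, and the two ends of every demand are spread identically.

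Physically, a demand with end weights at most $\lambda\chi$ can be moved along the tree to end weights at most $\lambda\mu/\xi$, with load at most $\lambda$. It can then be routed with load $\lambda g/\xi$. Taking $\lambda=8$ embeds the butterfly links. Taking $\lambda=1$, and using $\mu\le\mu/\xi$, gives the last assertion. □

**Cells.** Fix a flow and a threshold $\theta$, and put $\pi(v)=\lceil w(v)\rceil$. A set $X$ is *small* if $\pi(X)+\partial X\le\theta$.

A *cell partition* divides $V$ into connected sets, called cells, each of which is small or a single node. Let $Z$ be the set of links between different cells, and put $z(v)=c(Z\cap\delta(v))$.

**Lemma 4.5.** *If $X$ is small and $z(X)>3\partial X$, one can compute a cell partition with smaller $c(Z)$.*

*Proof.* The links of $Z$ inside $X$ have capacity greater than $\partial X$. For a cell $Y$, let $i_Y$ be the capacity between $Y\cap X$ and $Y\setminus X$, and let $o_Y$ be the capacity between $Y\cap X$ and $V\setminus Y$. Keep every cell with $i_Y>o_Y$. Replace each other cell by $Y\setminus X$. Let the nodes of $X$ outside the kept cells form a new set $X'$.

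For a replaced cell we have $\partial(Y\setminus X)=\partial Y-o_Y+i_Y\le\partial Y$. Also
$$\partial X'\le\partial X+\sum_{Y\text{ kept}}(o_Y-i_Y)\le\partial X.$$
So every nonempty new set is small or a single node. Splitting the sets into components preserves this and does not change $Z$.

The links that enter $Z$ have capacity $\sum_{Y\text{ replaced}}i_Y$. The links of $Z$ inside $X$ all leave $Z$, except for some of total capacity at most $\sum_{Y\text{ kept}}o_Y\le\sum_{Y\text{ kept}}i_Y$. Since $\sum_Yi_Y\le\partial X$, the value $c(Z)$ decreases. □

**The recursion.**

*Proof of Theorem 4.1.* Let $b_0=\varepsilon^{-C_0}$ for a large constant $C_0$, and let $b_j=b_{j-1}^{5/4}$. Put $\eta_j=\sum_{i=1}^j\varepsilon/\log b_i$, so that $\eta_j\le\varepsilon$. We prove the following by induction on $j$.

> $(A_j)$ In any graph with positive integer capacities $c$, a flow of size $s\le b_j$ and load $f\le(2-\eta_j)c$ has a grooming with at most $g_js$ links and load at most $f+\eta_jc+a_j$.

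Here $g_0=2b_0$ and $a_0=b_0$, while $g_j=g_{j-1}(\log b_j/\varepsilon)^{O(1)}$ and $a_j=a_{j-1}+O(\log b_j)$. The theorem follows by taking the least $j$ with $b_j\ge s$, which is $O(\log\log s)$.

For $(A_0)$, connect the path ends in each component by the tree of Lemma 4.2, and take $s$ copies of every tree link.

For $j\ge1$ put $b=b_j$ and
$$L=\log b,\quad\theta=b^{3/4},\quad\gamma=\varepsilon/L^4,\quad\Lambda=\lceil L^7/\varepsilon\rceil,\quad T=64\Lambda,\quad N=3\Lambda b^{1/4}.$$
If $C_0$ is large enough, Lemma 4.3 applies with $K=b^2$, and
$$4\Lambda N^2\le\theta/16,\qquad(2L+2)\theta\le b^{4/5},\qquad4T\le b.\tag{8}$$

Call a cut a *bottleneck* if its capacity is at most $\theta/16$ and neither side is small. Assume first that there is no bottleneck. Choose a cell partition minimizing $c(Z)$. By Lemma 4.5,
$$z(X)\le3\partial X\qquad\text{for every small }X.\tag{9}$$

We may assume that the flow uses simple paths. We work in rounds, each of which *accepts* part of the remaining flow. Let $W\le s$ be the total end weight remaining at the start of a round. The round is the *last* one if $W\le4N^2$.

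*Step 1: cutting the paths.* Give each node $v$ a quota $z(v)/T$, and call it open while some of its quota remains. Process the remaining paths one by one.

If a path has fewer than two open nodes, declare all of it *outer*. Otherwise take its first and last open nodes. Split off as much of its weight as both quotas permit, and subtract that amount from both. For this portion, the subpath between the two nodes is the *middle* and the rest is outer. Continue with any weight left on the path.

Let $\mu_0$ be the end weight of the middles. Every link of an outer part meets a node with $\mu_0(v)=z(v)/T$. Hence the links of $Z$ used by outer parts have total capacity at most $TW$.

*Step 2: collecting the ends.* In every cell with positive weight, apply Lemma 4.2 to $\mu_0$ with $\xi=1/T$. Call the resulting weight function $\mu$. When an end of a middle is moved from $u$ to $u'$, insert the tree walk from $u$ to $u'$ and back, and cut at $u'$. This adds at most $1/T$ to the load of the outer parts and at most $1/T$ to the load of the middles, and only inside cells. By (9) and $c\ge1$,
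$$\mu(X)\le z(X)/T+\partial X/T\le4\partial X/T\qquad\text{for every small }X.\tag{10}$$

A cell of positive weight contains an end of an original path, or an end of a link of $Z$ used by an outer part. There are at most $s+2TW$ such cells. For every cell $Y$ we have $T\mu(Y)\le\partial Y$. Therefore
$$\sum_{v\in Y}\lceil\mu(v)\rceil\le T\mu(Y)+1\le\partial Y+1,\qquad\sum_{v\in V}\lceil\mu(v)\rceil\le s+3TW\le4Ts.\tag{11}$$
In particular, $\mu$ has at most $b^2$ support nodes.

*Step 3: choosing hubs.* Apply Lemma 4.3 to $\mu$. Except in the last round, call a cluster a *hub* if it is not small. The values $\pi(A)+\partial A$ of the clusters sum to at most $s+2\Lambda W\le3\Lambda b$, so there are at most $N$ hubs. By (10), the other clusters have total weight at most $8\Lambda W/T=W/8$.

In the last round there is only one cluster, and we declare it a hub. Indeed, otherwise Lemma 4.3 gives a cut of capacity at most $\Lambda W\le\theta/16$. It is not a bottleneck, so one side $X$ is small. Then (10) gives $0<\mu(X)\le4\Lambda\mu(X)/T=\mu(X)/16$, a contradiction.

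*Step 4: accepting flow.* Accept all portions without a middle, and all portions whose middle has both ends in the same hub. If the middles between two distinct hubs have total weight $y$, accept portions of total weight exactly $\lfloor y\rfloor$ among them. Restore all other portions to their original paths and leave them for the next round.

The end weight left over is at most $2(W/8)+2\binom N2\le W/4+N^2$. So it halves in each round before the last, and nothing is left after the last round. There are at most $L$ rounds.

Build the router of Lemma 4.4 in every hub of positive weight. Divide the accepted middles between each pair of distinct hubs into groups of weight one. For each group install a *trunk*, that is, a virtual link between an unused port of one hub and an unused port of the other. There are enough ports, since hub $A$ needs at most $\lfloor\mu(A)\rfloor$.

Embed a trunk by going from its first port to the ends of its middles, along the middles, and on to its second port. By item 2 of Lemma 4.4, the connections inside the hubs can be embedded simultaneously. By the same item, the routers and trunks together carry the demands of all accepted middles.

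Over all rounds, the routers and trunks have $O(LTs)$ links, by (11). Their load exceeds that of the accepted middles by at most $O(L)+O(L^2\gamma)c_e$.

*Step 5: the outer parts.* Cut the accepted outer parts of all rounds at the links of $Z$. The links of $Z$ that they use have total capacity at most $LTs$. On each such link, round the outer load up and install that many single-hop links. This takes at most $2LTs$ links and adds at most one to the load.

The other pieces form a flow in each cell $Y$ with more than one node. Such a cell is small. The pieces end at original path ends, at used links of $Z$, or in the support of one of the functions $\mu$. By (8) and (11), this flow has size at most
$$\pi(Y)+2\partial Y+L(\partial Y+1)\le(2L+2)\theta\le b_{j-1}.$$
The sizes sum to at most $s+4LTs+4LTs\le9LTs$. The loads are at most $f+L/T\le(2-\eta_{j-1})c$. So we can apply $(A_{j-1})$ in each $G[Y]$.

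Altogether we use at most $g's$ links, where $g'=O(LT)g_{j-1}$ and $g'\ge1$. The accepted middles and outer parts have combined load at most $f+2L/T$. Since $2L/T+O(L^2\gamma)\le\varepsilon/L$, the final load is at most $f+\eta_jc+a_j$.

*Bottlenecks.* For the general case put $\varphi(s)=\max\{s,2s-3\theta/4\}$. We show by induction on $|V|$ that $g'\varphi(s)$ links suffice, with the same load bound. This proves $(A_j)$ with $g_j=2g'$.

Let $\delta(X)$ be a bottleneck. Install $\lceil f_e\rceil$ single-hop links on each of its links, at most $\theta/8$ in total, and cut all paths there. The flows on the two sides have sizes at most $s_1=\pi(X)+\theta/8$ and $s_2=\pi(V\setminus X)+\theta/8$. Both sides have $\pi$-weight greater than $15\theta/16$, so $3\theta/4\le s_1,s_2\le s$. The induction step follows from
$$\varphi(s_1)+\varphi(s_2)+\theta/8=2s-7\theta/8\le\varphi(s).$$

*Running time.* Neither a minimum cell partition nor a test for all bottlenecks is needed. Start with single nodes as cells. We use (9) only for the sets found in Step 3. If one of these violates (9), apply Lemma 4.5 and restart. The integer $c(Z)$ decreases each time. If the cut found in the last round is a bottleneck, split along it.

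Recursive calls are made only after all rounds have succeeded, and they concern disjoint node sets. Before each call, flow decomposition reduces the number of paths to at most $n^2|E|$. The weights passed to recursive calls have a common denominator that grows by a factor of at most $T$ per level. Hence the algorithm is polynomial. □

**Length costs.** Theorem 4.1 adds load to every link in the support of the flow. To control the length costs, we first make this support cheap. Write $\omega f=\sum_e\omega_ef_e$.

**Lemma 4.6.** *Consider a flow on simple paths with load $f$, and a forest $F$ connecting the two ends of every path. In expected polynomial time one can find a flow with the same demands and load $f'\le f+O(1)$ such that*
$$\omega(\operatorname{supp}f')\le\omega(F)+O(\log^3n)\,\omega f.$$

*Proof.* Let $K=\lceil\log^2n\rceil$, and call $e$ *heavy* if $f_e\ge1/K$. We maintain node-disjoint connected subgraphs, called *active regions*. Initially they are the components of the graph on $V$ formed by $F$ and the heavy links.

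The *home* of a path is the initial region containing its ends, and it is updated when regions merge. A path is *shared* if its home is active and it meets another active region. Repeat the following until no active region remains.

- If some active region $X$ is met by shared paths of total weight less than $1/K$, retire $X$. Reroute in $F$ all shared paths with home $X$.
- Otherwise, add for each active region a shortest path to another one, and merge the active regions that become connected.

In a merging step, every shared path meeting $X$ contains a subpath from $X$ to another active region with no inner node in an active region. Distinct such subpaths of a path are link-disjoint, and each serves at most two regions. So the added paths have total length at most $2K\omega f$.

Each merging step at least halves the number of active regions. There are thus at most $\log n$ such steps, and every link lies in at most $1+\log n$ retired regions. The rerouting adds less than $1/K$ to each link of $F$.

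Consider a path that was not rerouted, with final home $X$. Its *detours* are its maximal subpaths containing no link of $X$. Their ends lie in $X$.

We claim that all detours together load every link $e$ by less than $1/K$. This is clear if $e$ is not heavy. Otherwise let $X$ be the retired region into which the initial region of $e$ was merged. A detour through $e$ belongs to a path with a final home $X'\ne X$. That path was shared just before the first of $X,X'$ retired. As it was not rerouted, $X$ retired first. So it is one of the shared paths, of total weight less than $1/K$, that met $X$ at that time. This proves the claim.

Let $\lambda=\lceil4C_1\log n\rceil$. Split the detours so that each has weight $y\le1/(K\lambda)$, and sample each independently with probability $K\lambda y$. For each retired region $X$, form a multigraph on its nodes. It has $\lambda$ copies of every link of $X$, and one edge for every sampled detour with home $X$.

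By (F2), with high probability every cut of each such multigraph has at least $K\lambda/2$ times the demand of its detours across that cut. By (F3), these demands can be routed with load $O(\log n/(K\lambda))$ per edge. Replace the detours by this routing.

Each link of a region receives load $O(\log n/K)$ from that region, hence $O(1)$ in total. By the claim and (F1), with high probability every link lies on $O(\lambda)$ sampled detours, which adds a further $O(1)$.

The new support consists of $F$, the heavy links, the merging paths and the sampled detours. The last three have expected total length at most $(K+2K\log n+K\lambda)\omega f$. By Markov's inequality all required bounds hold together with constant probability. We repeat until they do. □

*Proof of Theorem 1.1.* Let $x^*$ attain $\mathrm{LP}$, and put $\Omega^*=\sum_e\omega_ex^*[e]$. Thus $\mathrm{LP}=\kappa|x^*|+\Omega^*$. The algorithm does not need to know $x^*$.

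Compute a routing of the demands in $G$ with load $f\le B$ that minimizes $\omega f$. Compute a forest $F$ connecting all demand pairs by the algorithm of [11], whose length is at most twice that of any fractional cover of the separating cuts. By Lemma 1.4,
$$\omega f\le\Omega^*,\qquad\omega(F)\le2\Omega^*,\qquad k\le2|x^*|.$$

Apply Lemma 4.6, and decompose the new flow into at most $n^2|E|$ simple paths. On a path of weight $y$, install $\lfloor y\rfloor$ modules. These are at most $k/2$ modules in total.

The remaining flow has size at most $\min\{k,2n^2|E|+n\}$. Apply Theorem 4.1 to it on its support, with its rounded-up loads as capacities. Then, as in [18], choose for each virtual link one path at random according to its embedding, and install a module on it. The result is a design $x$ with
$$|x|\le(\log n/\varepsilon)^{O(\log\log n)}|x^*|.$$

By (F1) and $f'\le f+O(1)$, with high probability
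$$x[e]\le(1+\varepsilon)^2f_e+\varepsilon^{-O(1)}\log n\qquad\forall e\in E,$$
and we repeat the random choice until this holds. Moreover $x[e]=0$ outside $\operatorname{supp}f'$. Hence
$$\sum_e\omega_ex[e]\le3\,\omega f+\varepsilon^{-O(1)}\log n\cdot\omega(\operatorname{supp}f')\le\varepsilon^{-O(1)}\log^4n\cdot\Omega^*.$$
Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. □

## 5 Concluding remarks

With a fraction $\varepsilon$ of spare channels in the range (3), and the additive allowance of Theorem 1.1, two-layer network design has approximation threshold $(1/\varepsilon)^{\Theta(\log\log n)}$ unless $\mathcal{NP}\subseteq\mathcal{BPP}$. The ordinary cutset inequalities already attain this guarantee. The facets of the two-layer cutset polytopes can improve at most the constant in the exponent. This is a worst-case statement and does not limit their usefulness on particular networks.

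For constant $\varepsilon$ we obtain the ratio $2^{O((\log\log n)^2)}$ but no matching lower bound, so a polylogarithmic ratio remains possible there. The algorithm also relies on all paths being admissible and on $\kappa$ being the same for all light-paths. Restricted path lists and node-dependent equipment costs are not covered.
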